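# Rigidity of the Convex–Concave Decomposition with Respect to Affine-Invariant Cones

Claude

*Autonomous unpublished manuscript*

Let $K_1$ and $K_2$ be closed convex cones of continuous functions on $\mathbb R^n$ that contain the affine functions and are invariant under affine changes of variable. We prove that if neither cone is the whole space and $K_1+K_2$ contains all differences of convex functions, then one cone consists of all convex functions and the other of all concave functions. For any smaller such cone of convex functions, the worst-case least deviation grows at least like a power of the inverse approximation error. For $n\ge2$ we deduce that a typical difference of convex functions, in the sense of Baire, has only universal decompositions: on every ball, the affine rescalings of either component approximate every convex function. Consequently, for $n\geq 2$, absolutely convergent signed mixtures of the rescalings of a family of convex functions can represent all convex functions only if these rescalings are already dense among the convex functions.

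*Keywords:* Difference of convex functions, least deviation decomposition, invariant cone, Minkowski class, linearized Monge–Ampère operator

*2020 Mathematics Subject Classification:* 26B25, 52A41, 41A30, 52A20

## 1. Introduction

Luc, Martínez-Legaz and Seeger [13] grade a decomposition

$$f=y_1+y_2,\qquad y_1\in K_1,\quad y_2\in K_2, \tag{1.1}$$

by its deviation $\|y_1-y_2\|$, and study the least deviation as a function of $f$. In their first example $K_1$ and $K_2$ are the cones of convex and of concave functions, so that $K_1+K_2$ is the space of DC functions. The choice of the components of a DC function is an old subject [1, 10, 22].

The same authors consider replacing $K_1$ and $K_2$ by sets of simpler structure [13, Section 7]. This raises a question that precedes the choice of any criterion. *Can the components of a DC function always be drawn from a class smaller than that of all convex functions?* We show that they cannot, if the class is a closed convex cone that does not depend on the choice of affine coordinates.

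We equip $C(\mathbb R^n)$ with locally uniform convergence. Its subset of convex functions is denoted by $\mathrm{Conv}$, and $DC:=\mathrm{Conv}-\mathrm{Conv}$. A *rescaling* of $u$ is a function $t\,u\circ A+\ell$, where $t>0$, $A$ is an invertible affine map, and $\ell$ is an affine function.

**Definition 1.1.** An *invariant cone* is a closed convex cone $K\subset C(\mathbb R^n)$ that contains the affine functions and all rescalings of its members. For an open convex set $U$, we denote by $K(U)$ the set of locally uniform limits on $U$ of members of $K$.

**Example 1.2.** Let $K$ be the invariant cone generated by $|x_1|$. If $n=1$, then $K=\mathrm{Conv}$, and every DC function is locally of the form $\ell+\int|x-s|\,d\sigma(s)$ with a signed measure $\sigma$. If $n\ge2$, then $K\ne\mathrm{Conv}$, although $K-K$ is dense in $C(\mathbb R^n)$. Thus no continuous linear functional separates a DC function from $K-K$.

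**Example 1.3.** Let $K$ be generated by the maxima of $n+1$ affine functions. Again $K\neq\mathrm{Conv}$ for $n\ge2$. Nevertheless $K-K$ contains every continuous piecewise affine function, by a theorem of Wang and Sun [21].

The obstruction to representing convex functions by *positive* mixtures of simple ones is well understood. It comes from indecomposable polytopes (Shephard [19, 20]) and from the density of extreme convex functions when $n\ge 2$ (Johansen [11], Bronshtein [5]). The examples show that this obstruction can disappear once subtraction is allowed. For convex bodies, Schneider [17], Alesker [2], and Schneider and Schuster [18] prove that differences of members of quite small invariant classes are dense.

Exact signed representations have been ruled out for particular families, notably that of Example 1.2 [8, 14]. It is also known that the components of a DC function may have to be less smooth than the function itself [12, 16]. We know of no earlier result that treats all invariant cones.

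Our main conclusions are the following.

* If $K_1,K_2\ne C(\mathbb R^n)$ are invariant cones and $K_1+K_2\supset DC$, then $\{K_1,K_2\}=\{\mathrm{Conv},-\mathrm{Conv}\}$ (Theorem 5.2).
* If $K\subsetneq\mathrm{Conv}$ is an invariant cone, then approximating a suitable bounded convex function within a small $\delta$ by a difference of members of $K$ forces a deviation of at least $c\,\delta^{-\gamma}$. Here $c,\gamma>0$ depend only on $K$ (Theorem 4.2).
* Let $n\ge2$. For a typical pair of convex functions $(g,h)$, in every DC decomposition of $g-h$ on any ball, the rescalings of each component approximate all convex functions (Theorem 6.3).

The proof rests on one convex function $g$ for which the equation $\operatorname{tr}\big((D^2g)^{-1}D^2u\big)=n$ has no solution in the smaller cone. We insert affine copies of $g$ into itself repeatedly, and each generation multiplies the deviation by a fixed factor. Iterations of this general type are familiar from counterexamples to $L^1$ estimates [6, 15]. Lemma 6.2 adapts Shephard's indecomposability argument.

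The remaining sections are:

Section 2. On invariant cones and test measures.
Section 3. A gap inequality.
Section 4. Growth of the least deviation function.
Section 5. Decomposing with respect to invariant cones.
Section 6. Universality of the components.
Section 7. Decomposing with respect to simple functions.

## 2. On Invariant Cones and Test Measures

Throughout, $B$ is the open Euclidean unit ball, $q(x):=|x|^2/2$, and $U$ is a nonempty open convex set. Balls are open, and $|E|$ is the Lebesgue measure of $E$. The Hessian $D^2u$ of a convex function is a measure with positive semidefinite values, and $\Delta u$ is its trace. We use three standard facts.

**(F1)** A locally bounded sequence of convex functions on $U$ has a locally uniformly convergent subsequence. The Hessians then converge against compactly supported continuous functions.

**(F2)** If $u$ is convex on $U$ and $U'$ is relatively compact in $U$, then $\Delta u(U')\le C(U,U')\sup_U|u|$.

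**(F3)** If the $u_j$ are convex on $B$ and $\Delta u_j(B)$ is bounded, then the $u_j$ are locally bounded after subtraction of affine functions.

For (F2), integrate against a cutoff function. For (F3), arrange that $u_j\ge0=u_j(0)$. The mean of $u_j$ over the sphere of radius $t$ is convex in $t$, and its derivative is at most $C\Delta u_j(B)$ for $1/2\le t<1$. Hence the $u_j$ are bounded in $L^1(B)$, and therefore locally bounded.

**Definition 2.1.** A *test measure* is a finite signed Borel measure $\mu$ on $\overline B$ that vanishes on affine functions and satisfies $\mu(v):=\int v\,d\mu<0$ for some $v\in\mathrm{Conv}$. We denote by $K_\mu(U)$ the set of convex functions $u$ on $U$ such that

$$\mu(u\circ A)\ge0\quad\text{for every invertible affine }A\text{ with }A(\overline B)\subset U. \tag{2.1}$$

Each $K_\mu(U)$ is a convex cone that contains the affine functions. Condition (2.1) is preserved by restriction, by affine changes of variable, and by locally uniform limits. In particular, $K_\mu(\mathbb R^n)$ is an invariant cone strictly contained in $\mathrm{Conv}$.

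**Proposition 2.2.** *For every invariant cone $K\subsetneq\mathrm{Conv}$ there is a test measure $\mu$ such that $K(U)\subset K_\mu(U)$ for all $U$.*

**Proof.** Take $v\in\mathrm{Conv}\setminus K$. The Hahn–Banach theorem gives a compactly supported measure $\mu$ that is nonnegative on $K$ and negative at $v$. It vanishes on affine functions. Since $K$ is invariant, we may dilate $\mu$ so that its support lies in $\overline B$. Members of $K$ satisfy (2.1), and so do their limits. □

An example of a test measure is the third difference

$$\mu_0:=\delta_{e_1}-3\delta_{2e_1/3}+3\delta_{e_1/3}-\delta_0 .$$

It is negative at $\max(1/3-x_1,0)$ and vanishes on quadratic polynomials. Thus $q\in K_{\mu_0}(\mathbb R^n)$.

**Lemma 2.3.** *For every test measure $\mu$, either $q\in K_\mu(\mathbb R^n)$, or $K_\mu(U)\subset K_{\mu_0}(U)$ for all $U$.*

**Proof.** The second alternative holds if every $K_\mu(U)$ consists of affine functions. Otherwise, mollifying a nonaffine member on a smaller set gives a smooth $u$ that satisfies (2.1) near a point $x_0$ where $H:=D^2u(x_0)\ne0$.

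Apply (2.1) to $Ax=x_0+tTx$, divide by $t^2$, and let $t\to0$. This gives $\mu(\langle HTx,Tx\rangle)\ge0$ for invertible $T$, hence for all matrices $T$. Taking $T$ of rank one shows that $\mu(\langle\xi,x\rangle^2)\ge0$ for all $\xi$. So $\mu$ is nonnegative on all convex quadratic polynomials. □

The next result will reduce the study of arbitrary invariant cones to that of cones of convex functions.

**Proposition 2.4.** *An invariant cone $K\ne C(\mathbb R^n)$ is of one of the following types:*

(i) *convex type: $K\subset\mathrm{Conv}$;*

(ii) *concave type: $K\subset-\mathrm{Conv}$;*

(iii) *smooth type: $K(U)\subset C^{1,1}_{\rm loc}(U)$ for all $U$.*

**Proof.** Polynomials are dense in $C(\mathbb R^n)$. So there is a least integer $d\ge2$ such that $K$ omits a polynomial of degree $d$. Powers of linear forms span the homogeneous polynomials, hence $-s\,x_1^d\notin K$ for some sign $s\in\{1,-1\}$.

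Let $u\in K$ be smooth, and let $x_0,e\in\mathbb R^n$. The function $x\mapsto u(x_0+tx_1e)$ belongs to $K$, because singular affine maps are limits of invertible ones. Subtract its Taylor polynomial of degree $d-1$, divide by $t^d$, and let $t\downarrow0$. We obtain $\partial_e^du(x_0)\,x_1^d\in K$, and therefore

$$s\,\partial_e^du\ge0\quad\text{for all }e. \tag{2.2}$$

Mollifications of members of $K$ belong to $K$. Hence (2.2) holds in the sense of distributions for all $u\in K(U)$. For $d=2$ this is (i) or (ii).

Let $d\ge3$. Suppose that $\phi$ is smooth on $[-1,1]$, that $|\phi|\le1$, and that $\phi^{(d)}$ has constant sign. Integration against a cutoff bounds $\phi^{(d)}$ in $L^1(-1/2,1/2)$. By Taylor's formula, $\phi$ differs on this interval from a polynomial of degree less than $d$ by a remainder bounded in $C^2$. Thus $|\phi''(0)|\le C_d$. Applying this along segments to the mollifications of $u\in K(U)$ gives (iii). □

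## 3. A Gap Inequality

In this section $\mu$ is a fixed test measure. A *profile* is a function $\beta\in C_c^\infty(B)$ such that $S:=I+D^2\beta$ is positive definite everywhere. To a profile we attach the operator

$$Lu:=\operatorname{tr}(S^{-1}D^2u).$$

Since $S$ is a Hessian, the rows of $\operatorname{cof}S=(\det S)S^{-1}$ are divergence free. Consequently

$$(\det S)\,Lu=\operatorname{div}\big((\operatorname{cof}S)\nabla u\big). \tag{3.1}$$

Moreover, $\operatorname{cof}S-I$ has compact support in $B$, so integration by parts gives

$$\int_B\det S\;d(Lu)=\Delta u(B)\quad\text{for convex }u,\qquad\int_B\det S\,dx=|B|. \tag{3.2}$$

The second identity is the first one for $u=q+\beta$.

Let $G$ be the group of signed permutation matrices. The only $G$-invariant polynomials of degree at most two are $a+bq$.

**Lemma 3.1.** *There is a $G$-invariant profile $\beta$ such that $q+\beta\notin K_\mu(\mathbb R^n)$.*

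**Proof.** Choose $v\in\mathrm{Conv}$ with $\mu(v)<0$. After adding a small multiple of $q$, we may assume that $v$ is strongly convex. For large $a$, the function $a(q-3)$ is less than $v$ on $2\overline B$ and greater than $v$ on the boundary of $3B$. Consider the function equal to $\max(v,a(q-3))$ on $3B$ and to $a(q-3)$ elsewhere. It is strongly convex. Mollify it with a narrow radial kernel, divide by $a$, and add a constant. The result is $q+\alpha$, where

$$\alpha\in C_c^\infty(4B),\qquad I+D^2\alpha>0,\qquad\mu(q+\alpha)<0 .$$

Take $x_0\in B$ with distinct positive coordinates. Choose $s>0$ so small that the closed balls $\sigma x_0+4s\overline B$, $\sigma\in G$, are disjoint and lie in $B$. Then

$$\beta(x):=\sum_{\sigma\in G}s^2\alpha\big((\sigma x-x_0)/s\big)$$

is a $G$-invariant profile. On $\overline B$, the function $(q+\beta)(x_0+sx)$ equals $s^2(q+\alpha)(x)$ up to an affine function. So $q+\beta$ violates (2.1). □

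**Lemma 3.2.** *Let $\beta$ be a $G$-invariant profile. If $u\in\mathrm{Conv}$ is $G$-invariant and $Lu=n$ on $\mathbb R^n$, then $u-q-\beta$ is constant.*

**Proof.** Convexity and $Lu=n$ give $0\le D^2u\le nS$. Thus $\zeta:=u-q-\beta$ has a bounded Hessian, and $L\zeta=0$. By (3.1),

$$\Delta\zeta=\operatorname{div}\big((I-\operatorname{cof}S)\nabla\zeta\big).$$

The right side is bounded, compactly supported and $G$-invariant, and its integral is zero. Its Newtonian potential $\zeta_0$ is therefore $G$-invariant, with $\zeta_0=O(|x|^{1-n})$ and $\nabla\zeta_0=O(|x|^{-n})$ at infinity. (For $n=1$ one has $\zeta_0=0$.)

The function $\zeta-\zeta_0$ is harmonic and grows at most quadratically, so it is a polynomial of degree at most two. Being harmonic and $G$-invariant, it is constant. Using (3.1) again, we get for $R>1$

$$\int_{RB}\langle(\operatorname{cof}S)\nabla\zeta,\nabla\zeta\rangle\,dx=\int_{\partial(RB)}\zeta_0\,\partial_\nu\zeta_0=O(R^{-n}).$$

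Letting $R\to\infty$ yields $\nabla\zeta=0$. □

**Proposition 3.3.** *There is a profile for which the equation $Lu=n$ has no solution in $K_\mu(B)$.*

**Proof.** Take $\beta$ from Lemma 3.1. Suppose that for each integer $R\ge1$ there is a solution $u_R\in K_\mu(RB)$. Both the cone and the equation are convex conditions invariant under $G$. After averaging over $G$ and subtracting a constant, we may assume that $u_R$ is $G$-invariant and $u_R(0)=0$.

Then $\nabla u_R(0)=0$ and $0\le D^2u_R\le nS$. By (F1), a subsequence converges to a $G$-invariant solution $u\in K_\mu(\mathbb R^n)$. Lemma 3.2 gives $q+\beta\in K_\mu(\mathbb R^n)$, a contradiction.

Hence there is no solution in $K_\mu(RB)$ for some $R$. The profile $R^{-2}\beta(R\,\cdot)$ has the required property. □

From now on $\beta$, $S$ and $L$ refer to the profile of Proposition 3.3.

**Definition 3.4.** Let $0<\varepsilon<1$. An *$\varepsilon$-packing* is a finite family of disjoint ellipsoids

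$$E_i=x_i+r_iS_i^{-1/2}B\subset B,$$

with $0<r_i<1$ and constant positive definite matrices $S_i$, such that

$$\operatorname{diam}E_i\le\varepsilon,\qquad(1-\varepsilon)S\le S_i\le S\ \text{ on }E_i,\qquad\Big|B\setminus\bigcup_iE_i\Big|\le\varepsilon .$$

Such families exist. Fill most of $B$ with small cubes on which $S$ is nearly constant, and apply Vitali's covering theorem in each cube to homothetic copies of one ellipsoid.

**Proposition 3.5.** *There are $\varepsilon>0$ and an $\varepsilon$-packing with the following property. If $u\in K_\mu(B)$ and $\lambda>0$ satisfy*

$$\int_{E_i}\operatorname{tr}(S_i^{-1}D^2u)\ge n\lambda|E_i|\quad\text{for all }i, \tag{3.3}$$

*then*

$$\Delta u(B)\ge(1+\varepsilon)\,n\lambda|B|. \tag{3.4}$$

**Proof.** Suppose not. By homogeneity, there are $\varepsilon_j\to0$, $\varepsilon_j$-packings, and functions $u_j\in K_\mu(B)$ that satisfy (3.3) with $\lambda=1$, while $\Delta u_j(B)<(1+\varepsilon_j)n|B|$. By (F3) and (F1), we may assume that $u_j\to u\in K_\mu(B)$ locally uniformly. Then $\Delta u(B)\le n|B|$.

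On each ellipsoid of the $j$-th packing one has $S^{-1}\ge(1-\varepsilon_j)S_i^{-1}$. So for every nonnegative $\varphi\in C_c(B)$,

$$\int\varphi\,d(Lu_j)\ge(1-\varepsilon_j)\,n\sum_i|E_i|\inf_{E_i}\varphi\ \longrightarrow\ n\int\varphi\,dx .$$

Hence $Lu-n$ is a nonnegative measure. On the other hand, (3.2) gives

$$\int_B\det S\;d(Lu-n)=\Delta u(B)-n|B|\le0 .$$

Thus $Lu=n$, which contradicts Proposition 3.3. □

## 4. Growth of the Least Deviation Function

The factor $1+\varepsilon$ in (3.4) does not depend on $\lambda$, so it can be compounded. Fix the packing of Proposition 3.5, and put

$$A_iy:=x_i+r_iS_i^{-1/2}y,\qquad r:=\min_ir_i .$$

Define $\beta_k\in C_c^\infty(B)$ and $g_k$ by

$$\beta_0:=0,\qquad\beta_{k+1}:=\beta+\sum_ir_i^2\,\beta_k\circ A_i^{-1},\qquad g_k:=q+\beta_k . \tag{4.1}$$

The $i$-th term of the sum is supported in $E_i$, and

$$g_{k+1}=h_i+r_i^2\,g_k\circ A_i^{-1}\quad\text{on }E_i, \tag{4.2}$$

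where $h_i(x):=q(x)+\beta(x)-\tfrac12\langle S_i(x-x_i),x-x_i\rangle$. This function is convex on $E_i$, since $S_i\le S$ there. Outside the ellipsoids $D^2g_{k+1}=S$. By induction, every $g_k$ is convex. Since $g_k=q$ outside $B$, convexity also gives $|\nabla g_k|\le1$ and $|g_k|\le1/2$ on $B$.

**Proposition 4.1.** *There is a constant $a=a(n)>0$ with the following property. Let $k\ge0$, let $f$ satisfy $|f-g_k|\le a\,r^{2k}$ on $B$, and let $u\in K_\mu(B)$ be such that $u-f$ is convex on $B$. Then*

$$\Delta u(B)\ge\tfrac12(1+\varepsilon)^k\,n|B|. \tag{4.3}$$

**Proof.** Choose $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$ and $\int\eta\ge\frac34|B|$, and put $a:=n|B|/(4\|\Delta\eta\|_{L^1})$. For $k=0$,

$$\Delta u(B)\ge\int u\,\Delta\eta\ge\int f\,\Delta\eta\ge n\int\eta-a\|\Delta\eta\|_{L^1}\ge\tfrac12n|B|.$$

Assume the statement for $k$, and let $u$ and $f$ satisfy its hypotheses for $k+1$. Put

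$$u_i:=r_i^{-2}\,u\circ A_i,\qquad f_i:=r_i^{-2}(f-h_i)\circ A_i .$$

Then $u_i\in K_\mu(B)$, and $u_i-f_i$ is convex. By (4.2), $|f_i-g_k|\le a\,r^{2k}$ on $B$. The induction hypothesis and a change of variables give

$$\frac{|B|}{|E_i|}\int_{E_i}\operatorname{tr}(S_i^{-1}D^2u)=\Delta u_i(B)\ge\tfrac12(1+\varepsilon)^k\,n|B|.$$

This is (3.3) with $\lambda=\frac12(1+\varepsilon)^k$. Inequality (3.4) completes the induction. □

For an invariant cone $K\subset\mathrm{Conv}$, consider the least deviation function of the pair $(K(B),-K(B))$ in the uniform norm:

$$\rho_K(f):=\inf\Big\{\sup_B|u+w|\;:\;f=u-w,\ \ u,w\in K(B)\Big\},$$

with $\inf\emptyset=+\infty$. If $f\in\mathrm{Conv}$, then $\rho_{\mathrm{Conv}}(f)\le\sup_B|f|$. No comparable bound holds for a smaller cone.

**Theorem 4.2.** *Let $K\subsetneq\mathrm{Conv}$ be an invariant cone. There are $c,\gamma,\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$, some smooth convex function $g$ with $|g|\le1/2$ and $|\nabla g|\le1$ on $B$ satisfies*

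$$\rho_K(f)\ge c\,\delta^{-\gamma}\quad\text{whenever }\sup_B|f-g|\le\delta . \tag{4.4}$$

**Proof.** Take $\mu$ from Proposition 2.2 and set $\delta_0:=a/4$. Let $k$ be the largest integer with $4\delta\le a\,r^{2k}$, and put $g(x):=g_k(2x)/4$.

Suppose that $|f-g|\le\delta$ on $B$ and that $f=u-w$ with $u,w\in K(B)$. The function $v(x):=4(u+w)(x/2)$ belongs to $K_\mu(2B)$, and $v(x)-4f(x/2)=8w(x/2)$ is convex. Proposition 4.1 and (F2) yield

$$\tfrac12(1+\varepsilon)^kn|B|\le\Delta v(B)\le C\sup_B|u+w| .$$

Define $\gamma$ by $r^{-2\gamma}=1+\varepsilon$. By the choice of $k$, we have $(1+\varepsilon)^{k+1}>(a/4\delta)^\gamma$. This proves (4.4). □

**Corollary 4.3.** *Let $K$ and $\gamma$ be as in Theorem 4.2. For every large $m$ there is a maximum $f$ of at most $m$ affine functions such that $f$ is $1$-Lipschitz, $|f|\le1$ on $B$, and $\rho_K(f)\ge c'\,m^{\gamma/n}$, where $c'>0$ does not depend on $m$.*

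**Proof.** The ball has a $Cm^{-1/n}$-net with at most $m$ points. Apply Theorem 4.2 with $\delta=2Cm^{-1/n}$, and let $f$ be the maximum of the tangent planes of $g$ at these points. □

For $n\ge2$, therefore, the representations of Example 1.3 always exist, but their least deviation grows at least polynomially with the number of pieces in the worst case.

## 5. Decomposing With Respect to Invariant Cones

Fix a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Let $C^{1,\omega}$ be the Fréchet space of $C^1$ functions on $\mathbb R^n$ whose gradient has modulus of continuity $O(\omega)$ on each ball.

The symbol $\mathcal V$ stands for the closure of the smooth convex functions, taken either in $C(\mathbb R^n)$ or in $C^{1,\omega}$. In the first case $\mathcal V=\mathrm{Conv}$. In both cases $\mathcal V$ is a complete metric space.

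We call $f$ *$\mu$-controlled* if there are a ball $U$ and a function $u\in K_\mu(U)$ such that $u-f$ is convex on $U$.

**Proposition 5.1.** *Let $\mu$ be a test measure. Then*

(i) *the set of $\mu$-controlled functions $g\in\mathcal V$ is meagre in $\mathcal V$;*

(ii) *the set of pairs $(g,h)$ for which $g-h$ is $\mu$-controlled is meagre in $\mathcal V\times\mathcal V$.*

**Proof.** We prove (ii). The proof of (i) is the same, with $h=0$ throughout. By Lemma 2.3 we may assume that $q\in K_\mu(\mathbb R^n)$.

For a ball $U$ with rational centre and radius, and an integer $m$, let $F_{U,m}$ be the set of pairs $(g,h)$ such that $u-g+h$ is convex on $U$ for some $u\in K_\mu(U)$ with $|u|\le m$. These countably many sets cover the set in (ii), and they are closed by (F1).

Suppose that $F_{U,m}$ has an interior point. Then it has an interior point of the form $(g+tq,h)$, with $g,h$ smooth and convex and $t>0$. Consider the smooth convex functions

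$$g_{k,N}(x):=q(x)+\sum_{z\in\mathbb Z^n}N^{-2}\beta_k(Nx-2z).$$

For fixed $k$ they converge to $q$ in $\mathcal V$ as $N\to\infty$. Indeed, $g_{k,N}-q$ tends to zero in $C^1$. Its gradient has modulus of continuity at most $C_k\min(s,1/N)$, and

$$\sup_{s>0}\frac{\min(s,1/N)}{\omega(s)}=\frac{1/N}{\omega(1/N)}\longrightarrow0 .$$

Hence $(g+tg_{k,N},h)\in F_{U,m}$ for large $N$. Let $u$ be a corresponding function, and choose $b\ge0$ such that $bq-h$ is convex on $U$. Then $v:=(u+bq)/t$ belongs to $K_\mu(U)$, it is bounded independently of $k$ and $N$, and $v-g_{k,N}$ is convex on $U$.

Let $U'$ be the ball concentric with $U$ of half its radius. For each ball $B_z:=(2z+B)/N$ contained in $U'$, apply Proposition 4.1 with $f=g_k$ to the function $y\mapsto N^2v((y+2z)/N)$. This gives

$$\Delta v(B_z)\ge\tfrac12(1+\varepsilon)^kn|B_z| .$$

The balls $B_z$ are disjoint, and for large $N$ they fill a fixed proportion of $U'$. Thus $\Delta v(U')\ge c(1+\varepsilon)^k$ with $c>0$ independent of $k$. For large $k$ this contradicts (F2). □

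Theorem 8.7 of [13] recognizes mutually polar cones in a Hilbert space from their least deviation function. Among invariant cones, the convex–concave pair can be recognized from its Minkowski sum alone.

**Theorem 5.2.** *Let $n\ge1$, and let $K_1,K_2$ be invariant cones, both different from $C(\mathbb R^n)$. The following statements are equivalent:*

(i) $\{K_1,K_2\}=\{\mathrm{Conv},-\mathrm{Conv}\}$;

(ii) $K_1+K_2\supset DC$;

(iii) *for every convex or concave function $f\in C^{1,\omega}$ there is a ball $U$ such that $f|_U\in K_1(U)+K_2(U)$.*

**Proof.** The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) are clear. Assume (iii), and assign to each cone one of its types in Proposition 2.4.

By Proposition 5.1(i), some convex $g\in C^{1,\omega}$ is not $\mu_0$-controlled. In particular, no function $bq-g$ with $b\geq0$ is convex on any ball. If neither cone were of convex type, every member of $K_1(U)+K_2(U)$ would be locally semiconcave, and (iii) would fail for $g$. Likewise, if neither cone were of concave type, (iii) would fail for $-g$. After relabelling, we therefore have $K_1\subset\mathrm{Conv}$ and $K_2\subset-\mathrm{Conv}$.

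Suppose that $K_1\ne\mathrm{Conv}$. Let $\mu$ be given by Proposition 2.2, and choose a convex $f\in C^{1,\omega}$ that is not $\mu$-controlled. By (iii), $f=y_1+y_2$ on some ball $U$, with $y_1\in K_1(U)\subset K_\mu(U)$ and $y_2$ concave. Then $y_1-f$ is convex on $U$, a contradiction. So $K_1=\mathrm{Conv}$. The same argument applied to $-K_2$ gives $K_2=-\mathrm{Conv}$. □

**Remark 5.3.** Closedness cannot be dropped from Definition 1.1. The strongly convex functions and the affine functions together form a convex cone that is stable under rescaling, and its differences exhaust $DC$. We have also used invariance under the whole affine group, and we make no claim for smaller groups. The exponent $\gamma$ in Theorem 4.2 comes from a compactness argument and is not explicit.

## 6. Universality of the Components

In two or more variables, a single function defeats all classes at once, including those that are not stable under addition.

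**Definition 6.1.** A convex function $u$ on $U$ is *universal on $U$* if, for all $v\in\mathrm{Conv}$ and $R,\delta>0$, there are $t>0$, an affine function $\ell$, and an invertible affine map $A$ such that

$$A(R\overline B)\subset U\qquad\text{and}\qquad|t\,u\circ A+\ell-v|\le\delta\ \text{ on }RB. \tag{6.1}$$

A function that is universal on $U$ belongs to no $K_\mu(U)$, since its rescalings approximate a function at which $\mu$ is negative. The next lemma provides a converse.

**Lemma 6.2.** *Let $n\ge2$, $v\in\mathrm{Conv}$, and $R,\delta>0$. There is a test measure $\mu$ such that, for every $U$, each convex function $u$ on $U$ that is not in $K_\mu(U)$ satisfies (6.1) for some $t,\ell,A$.*

**Proof.** Choose a maximum $p=\max_i\ell_i$ of finitely many affine functions with $|p-v|<\delta/2$ on $R\overline B$. By adding terms and perturbing, we may assume that there are at least $n+1$ terms, that any $n+1$ slopes are affinely independent, and that no $n+2$ terms agree at a point. Discard the terms that never attain the maximum.

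The epigraph of $p$ is then a simple polyhedron containing no line. Each of its facets contains a vertex, and its vertices are connected through bounded edges. Let $W$ be a closed cube centred at $0$ whose interior contains $R\overline B$ and the projections of all vertices. The sets $Q_i:=W\cap\{p=\ell_i\}$ are polytopes with nonempty interior.

We first claim that if affine functions $m_i$ satisfy $m_i=m_j$ on $Q_i\cap Q_j$ for all $i,j$, then

$$m_i=s\,\ell_i+\ell\quad\text{for all }i, \tag{6.2}$$

for some real $s$ and some affine $\ell$.

At a vertex exactly $n+1$ indices are active. For two of them, $Q_i\cap Q_j$ has dimension $n-1$, so $m_i-m_j=s_{ij}(\ell_i-\ell_j)$. For three of them, $\ell_i-\ell_j$ and $\ell_j-\ell_k$ are linearly independent, so $s_{ij}=s_{jk}=s_{ik}$. Since $n+1\ge3$, (6.2) holds for the indices active at this vertex. The ends of a bounded edge share $n\ge2$ active indices, so they determine the same $s$ and $\ell$. The claim follows by connectedness.

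For a polytope $Q$, let $\nu_Q(u)$ be the mean of $u$ over the vertices of $Q$ minus the value of $u$ at their centroid. Put $\nu:=\sum_i\nu_{Q_i}$ and $\theta:=\nu_W$. These measures vanish on affine functions, and $\nu(p)=0<\theta(p)$.

Let $u$ be convex near $W$, and let $m_i$ support $u$ at the centroid of the vertices of $Q_i$. Then $0\le u-m_i\le C\nu(u)$ on $Q_i$, because a convex function attains its maximum at a vertex. So the $m_i$ satisfy the linear conditions of the claim up to an error $C\nu(u)$. In finite dimension, an approximate solution of a linear system is proportionally close to an exact solution. Hence there are $s\in\mathbb R$ and an affine $\ell$ such that

$$|u-sp-\ell|\le C_1\nu(u)\quad\text{on }W, \tag{6.3}$$

where $C_1$ does not depend on $u$.

Put $\mu':=M\nu-\theta$ with $M>2C_1$, so that $\mu'(p)<0$. If $\mu'(u)<0$, then (6.3) gives

$$M\nu(u)<\theta(u)\le s\,\theta(p)+2C_1\nu(u).$$

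Thus $s>0$, and on $W$

$$\big|s^{-1}(u-\ell)-p\big|\le\frac{C_1\theta(p)}{M-2C_1}.$$

We fix $M$ so large that the right side is at most $\delta/2$.

Finally, choose $R'$ with $W\subset R'\overline B$, and let $\mu$ be the image of $\mu'$ under $x\mapsto x/R'$. This is a test measure. If $A(\overline B)\subset U$ and $\mu(u\circ A)<0$, the preceding estimate applies to $x\mapsto u(A(x/R'))$ and gives (6.1). □

**Theorem 6.3.** *Let $n\ge2$, and let $\mathcal V$ be either of the two spaces of Section 5.*

(i) *For all $g$ in a residual subset of $\mathcal V$, the function $g+w$ is universal on $U$ for every ball $U$ and every convex function $w$ on $U$.*

(ii) *For all $(g,h)$ in a residual subset of $\mathcal V\times\mathcal V$, the following holds. Whenever $g-h=u-w$ on a ball $U$, with $u$ and $w$ convex on $U$, both $u$ and $w$ are universal on $U$.*

**Proof.** Apply Lemma 6.2 with $v$ in a countable dense subset of $\mathrm{Conv}$, $R\in\mathbb N$ and $\delta=1/R$. We obtain test measures $\mu_1,\mu_2,\dots$ such that a convex function on $U$ lying in no $K_{\mu_j}(U)$ is universal on $U$.

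By Proposition 5.1(i), the functions $g$ that are $\mu_j$-controlled for no $j$ form a residual set. For such $g$, the function $g+w$ lies in no $K_{\mu_j}(U)$. This proves (i).

By Proposition 5.1(ii), the pairs for which neither $g-h$ nor $h-g$ is $\mu_j$-controlled for any $j$ form a residual set. If $g-h=u-w$ on $U$, then $u-(g-h)=w$ and $w-(h-g)=u$ are convex. So neither $u$ nor $w$ lies in any $K_{\mu_j}(U)$. This proves (ii). □

**Remark 6.4.** The regularity is sharp. The functions in Theorem 6.3 may be chosen in $C^{1,\omega}$ for any $\omega$ as in Section 5. By contrast, a function $f$ with Lipschitz gradient on a ball has the decomposition $f=bq-(bq-f)$ for large $b$, and $bq$ is not universal.

## 7. Decomposing With Respect to Simple Functions

In this section $n\ge2$, and $f$ is a fixed function, either $g$ as in Theorem 6.3(i) or $g-h$ as in Theorem 6.3(ii).

**Corollary 7.1.** *Let $\mathcal A\subset\mathrm{Conv}$ be a family whose rescalings are not dense in $\mathrm{Conv}$, and let $K$ be the invariant cone that it generates. Then $K\ne\mathrm{Conv}$, so Theorem 4.2 applies to $K$. Moreover, for every ball $U$:*

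(i) *$f|_U\notin K(U)-K(U)$;*

(ii) *$f|_U$ has no representation $\ell+\int a\,d\sigma(a)$, where $\ell$ is affine and $\sigma$ is a signed Borel measure concentrated on the rescalings of members of $\mathcal A$, with $\int\sup_U|a|\,d|\sigma|(a)<\infty$.*

**Proof.** There are $v,R,\delta$ such that no rescaling of a member of $\mathcal A$ is within $\delta$ of $v$ on $RB$. The corresponding measure of Lemma 6.2 satisfies $\mathcal A\subset K_\mu(\mathbb R^n)$. Hence $K\subset K_\mu(\mathbb R^n)\neq\mathrm{Conv}$.

Members of $K(U)$ belong to $K_\mu(U)$. By Fubini's theorem, so do the functions $\int a\,d\sigma^\pm(a)$. None of them is universal on $U$, so Theorem 6.3 gives (i) and (ii). □

Example 1.2 shows that the corollary is false for $n=1$. For $n\ge2$, its hypothesis is usually easy to check.

**Example 7.2.** Let $\mathcal A$ be a semialgebraic family of convex functions, or more generally a family definable in an o-minimal expansion of the real field. The maxima of $k$ affine functions form such a family. The rescalings $a$ again form a definable family. By uniform finiteness [7], the number of sign changes of $t\mapsto a(te_1)-t^2$ is bounded independently of $a$. Hence the convex function $x_1^2+\sin x_1$ is not a limit of rescalings.

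**Example 7.3.** Fix $\kappa\ge1$. Let $\mathcal A$ consist of the convex functions whose Monge–Ampère measure has a density between $\lambda$ and $\kappa\lambda$ for some $\lambda\ge0$. The case $\lambda=0$ includes all convex functions of fewer than $n$ linear forms. This family is stable under rescaling. It is closed, by the weak continuity of the Monge–Ampère measure [9], and it omits the Euclidean norm.

The corollary can also be iterated. Let $N_0$ be the cone of affine functions, and let $N_{d+1}$ be the invariant cone generated by the functions $\max(u_1,u_2)$ with $u_1,u_2\in N_d$. The cone $N_d$ contains every input convex neural network [3] with $d$ hidden ReLU layers, of any width. Depth lower bounds for exact representation by one such network are proved in [4]. The following statement allows limits and differences as well.

**Corollary 7.4.** *For every $d$ one has $N_d\ne\mathrm{Conv}$, and $f|_U\notin N_d(U)-N_d(U)$ for every ball $U$.*

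**Proof.** We use induction, the case $d=0$ being clear. The family $\mathcal A:=\{\max(u_1,u_2):u_1,u_2\in N_d\}$ is stable under rescaling. It is also closed. Indeed, a sequence of convex functions that is locally bounded above has a subsequence that either converges locally uniformly or tends to $-\infty$ everywhere.

Let $g$ be as in Theorem 6.3(i). If $g\in\mathcal A$, then $g$ agrees on some ball with a member of $N_d$. This is impossible, because $g$ is universal on every ball and $N_d\neq\mathrm{Conv}$. So $\mathcal A$ is not dense, and Corollary 7.1 applies. □

Finally, we record a counterpart to the density theorems of [2, 17, 18]. The support function of a compact convex set $D$ is denoted by $h_D$.

**Corollary 7.5.** *There is a compact convex set $C\subset\mathbb R^{n+1}$ with the following property. Let $\mathcal B$ be a family of compact convex sets that is stable under invertible affine maps, and suppose that the functions $h_D(\cdot,1)$, $D\in\mathcal B$, are not dense in $\mathrm{Conv}$. Then $C$ is not a Minkowski summand of any Hausdorff limit of finite sums of members of $\mathcal B$.*

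**Proof.** Take $g$ from Theorem 6.3(i). Let $C$ be the closed convex hull of the points $(\xi,\,g(x)-\langle\xi,x\rangle)$ with $x\in\overline B$ and $\xi\in\partial g(x)$. Then $h_C(\cdot,1)=g$ on $B$. So $h_{C+C'}(\cdot,1)$ is universal on $B$ for every compact convex set $C'$.

The family of functions $h_D(\cdot,1)$, $D\in\mathcal B$, is stable under rescaling. By Corollary 7.1, it generates an invariant cone strictly contained in $\mathrm{Conv}$. This cone contains $h_E(\cdot,1)$ for every limit $E$ of sums of members of $\mathcal B$, and it contains no function that is universal on $B$. □

By Example 7.2, this applies to the polytopes with at most $k$ vertices, for any fixed $k$.

For the decomposition problem (1.1), the outcome is as follows. A criterion such as least deviation can select one decomposition of a DC function. But in two or more variables, for a typical DC function, each component of the selected decomposition contains an approximate affine copy of every convex function in every ball, whichever criterion is used.

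## References

[1] A. D. Aleksandrov: Surfaces represented by the differences of convex functions, Dokl. Akad. Nauk SSSR 72 (1950) 613–616.

[2] S. Alesker: On $GL_n(\mathbb R)$-invariant classes of convex bodies, Mathematika 50 (2003) 57–61.

[3] B. Amos, L. Xu, J. Z. Kolter: Input convex neural networks, Proc. 34th International Conference on Machine Learning (2017) 146–155.

[4] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, A. Yehudayoff: On the depth of monotone ReLU neural networks and ICNNs, Preprint, 2025.

[5] E. M. Bronshtein: Extremal convex functions, Siberian Math. J. 19 (1978) 6–12.

[6] S. Conti, D. Faraco, F. Maggi: A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions, Arch. Ration. Mech. Anal. 175 (2005) 287–300.

[7] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge Univ. Press, Cambridge, 1998.

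[8] W. E, S. Wojtowytsch: Representation formulas and pointwise properties for Barron functions, Calc. Var. Partial Differential Equations 61 (2022), article 46.

[9] A. Figalli: The Monge–Ampère Equation and Its Applications, European Mathematical Society, Zürich, 2017.

[10] P. Hartman: On functions representable as a difference of convex functions, Pacific J. Math. 9 (1959) 707–713.

[11] S. Johansen: The extremal convex functions, Math. Scand. 34 (1974) 61–68.

[12] E. Kopecká, J. Malý: Remarks on delta-convex functions, Comment. Math. Univ. Carolin. 31 (1990) 501–510.

[13] D. T. Luc, J. E. Martínez-Legaz, A. Seeger: Least deviation decomposition with respect to a pair of convex sets, J. Convex Anal. 6 (1999) 115–140.

[14] G. Ongie, R. Willett, D. Soudry, N. Srebro: A function space view of bounded norm infinite width ReLU nets: the multivariate case, International Conference on Learning Representations, 2020.

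[15] D. Ornstein: A non-inequality for differential operators in the $L_1$ norm, Arch. Ration. Mech. Anal. 11 (1962) 40–49.

[16] D. Pavlica: A d.c. $C^1$ function need not be difference of convex $C^1$ functions, Comment. Math. Univ. Carolin. 46 (2005) 75–83.

[17] R. Schneider: Simple valuations on convex bodies, Mathematika 43 (1996) 32–39.

[18] R. Schneider, F. E. Schuster: Rotation invariant Minkowski classes of convex bodies, Mathematika 54 (2007) 1–13.

[19] G. C. Shephard: Decomposable convex polyhedra, Mathematika 10 (1963) 89–95.

[20] G. C. Shephard: Approximation problems for convex polyhedra, Mathematika 11 (1964) 9–18.

[21] S. Wang, X. Sun: Generalization of hinging hyperplanes, IEEE Trans. Inform. Theory 51 (2005) 4425–4431.

[22] V. A. Zalgaller: A representation of functions of several variables as the difference of convex functions, J. Math. Sci. 100 (2000) 2209–2227.
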